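# Distribution-Free Performance Sensitivity of Finite Open Processor-Sharing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The long-run performance of a semi-Markov process depends on its sojourn times only through their means. This fails when several nonexponential services run at once. We study what remains true for open processor-sharing networks with a bounded population, routes of bounded length, and population-dependent Poisson arrival rates and service speeds, the speeds being bounded away from zero. Our estimates are uniform over all service distributions with bounded means. First, the steady-state distribution is Hölder continuous in the policy and in the truncated means of the service requirements. Second, one Markov model, of size polynomial in $1/\varepsilon$ and independent of the distributions, is $\varepsilon$-equivalent to the network under all population-based policies at once. Hence the range of performance compatible with given means, and the minimax cost over such policies, are computable to any accuracy. Third, the worst-case error of the exponential model lies between two constant multiples of its partial balance defect. The first result fails if zero speeds are allowed, and the first and third fail for closed networks.**

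***Index Terms*—Generalized semi-Markov processes, insensitivity, partial balance, perturbation realization, phase-type approximation, potentials, robust optimization.**

## I. Introduction

Cao [6] showed that a semi-Markov decision problem can be studied through an equivalent Markov process. For the average cost, that process is determined by first-order statistics, and performance differences are expressed by potentials and realization factors [7]. Among the topics left open in [6] are generalized semi-Markov processes and queueing networks with general service times. In these systems several clocks run together, and the means no longer determine the performance. It is then natural to ask whether the means still control the sensitivities, the size of an adequate Markov model, and the error of the exponential model.

The case of zero error is classical. The steady state depends only on the means exactly when partial balance holds [3], [11], [12], [17], [18]. This theorem says nothing about a network that misses partial balance by a small amount, although near-insensitivity is often observed numerically [9]. Bounds valid for all distributions have been obtained by stochastic comparison under monotonicity assumptions [4], [10].

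Continuity in the distributions is also known. Barbour [1] and Whitt [16] proved it qualitatively, along convergent sequences. Van Dijk [13] and van Dijk and Miyazawa [14] gave error bounds through estimates of potential differences, which they verified for particular queues. Heavy tails are commonly fitted by adding phases one time scale after another [8]. The closest precedent for our approximation theorem is [15]. There the number of phases is fixed by the required accuracy, through a uniform approximation of the stationary residual-life distribution. That argument treats completely monotone distributions and relies on the Pollaczek–Khinchine formula.

Uniform estimates do not follow from continuity, because the distributions with a given mean are not uniformly integrable. The mean may be spread over arbitrarily many time scales, and the network may mix arbitrarily slowly.

We obtain such estimates for open networks with a bounded population, bounded routes, and strictly positive speeds, under policies that depend on the population vector. No monotonicity, product form, density, or higher moment is assumed. There are three main results.

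1. The steady state is uniformly Hölder continuous in the policy and in the truncated means $E\min(S,t)$ of the service requirements (Theorem 1).
2. Any service distributions can be replaced by distributions with $n^2$ phases and the same means. The error is at most $Cn^{-\alpha/2}$ for all policies, with $C$ and $\alpha$ independent of the distributions (Theorem 2). This makes optimization from the means alone a computable problem (Corollary 1).
3. The insensitivity theorem is stable: the worst-case error of the exponential model has the same order as its violation of partial balance (Theorem 3).

To our knowledge, none of these was known for this class of networks. The constants are effective, but they are too conservative for numerical use.

Section II describes the model. Section III compares nominal and perturbed sample paths. Section IV bounds realization factors in terms of first-order statistics. Section V combines these estimates to prove the theorems and gives two counterexamples. Section VI concludes the paper.

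## II. Fundamentals

Fix positive integers $N,K$ and numbers $\lambda\ge1$ and $0<a\le1$. There are $N$ customer classes, and the population vector lies in
$$\mathcal E=\{x\in\mathbb Z_+^N:|x|\le K\},\qquad |x|=x_1+\dots+x_N .$$
We call $K$ the capacity. Let $e_i$ be the $i$th unit vector, and let $e_0=0$.

A *policy* $\mathcal L$ specifies arrival rates $\lambda_i(x)\in[0,\lambda]$, vanishing when $|x|=K$, and speeds $c_i(x)\in[a,1]$. When the population is $x$, class $i$ customers arrive from outside at rate $\lambda_i(x)$, and each class $i$ customer is served at speed $c_i(x)$.

Service requirements are independent. In class $i$ they have distribution $F_i$ on $[0,\infty)$ with mean $m_i\in(0,1]$. A zero requirement is completed at once. The upper bounds of one on the speeds and means only fix the units.

After service in class $i$, a customer enters class $j>i$ with probability $q(i,j)$ or leaves with probability $q(i,0)$. The matrix $q$ is fixed. A class may represent a stage of a route, so a route may visit a physical station more than once. The model includes loss networks with admission control, finite bandwidth-sharing networks, and load balancing among finite processor-sharing queues.

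Write $F=(F_1,\dots,F_N)$. Let $\pi(\mathcal L,F)$ be the row vector of long-run fractions of time spent in the states of $\mathcal E$. For a cost function $f$ on $\mathcal E$, the performance is $\eta(\mathcal L,F)=\pi(\mathcal L,F)f$.

We write $\|\cdot\|$ for the $\ell^1$ norm, and $|\mathcal L-\mathcal L'|$ for the largest difference between corresponding rates or speeds. With $S_i\sim F_i$ and $S_i'\sim F_i'$, set
$$\begin{aligned}
W(F,F')&=\max_i\int_0^\infty|F_i(t)-F_i'(t)|\,dt,\\
\delta(F,F')&=\max_i\,\sup_{t\ge0}\big|E\min(S_i,t)-E\min(S_i',t)\big|.
\end{aligned}\tag{1}$$
Then $\delta\le W$. When all means equal one, $\delta$ is the largest Kolmogorov distance between corresponding stationary residual-life distributions.

Throughout, $C$ denotes a constant that may change from line to line. **All unspecified constants and exponents depend only on $N,K,\lambda,a$**, and they can be computed by following the proofs. Put $\Lambda=N\lambda$ and $\sigma=2N\Lambda/a$.

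The following elementary bound is proved in the Appendix.

*Lemma 1:* Consider an M/G/$\infty$ queue whose arrival rate times mean service time is at most $\sigma$. If its initial customers all leave by time $v$, then the expected time until it is empty is at most $e^\sigma v$.

A customer stays in our network for at most its total requirement divided by $a$. The network is therefore dominated by such a queue, and $\pi(\mathcal L,F)$ exists by regeneration.

## III. Perturbation of Sample Paths

In this section, $|\mathcal L-\mathcal L'|\le\varepsilon$ and $W(F,F')\le\varepsilon$, where $0<\varepsilon\le1$.

### A. The Nominal and Perturbed Networks

We drive both networks by the same potential customers, who arrive in $N$ Poisson streams of rate $\lambda$. A customer of stream $i$ carries an independent uniform variable $U$ and a route starting in class $i$. For each class $j$ on the route, it also carries requirements $(S_j,S_j')$ coupled by quantiles, so that $E|S_j-S_j'|\le\varepsilon$.

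The first network admits the customer if $\lambda U<\lambda_i(x)$, where $x$ is its current population. The second network does the same with its own policy and population. Let $\mathcal F_t$ contain all the data of the potential customers that have arrived by time $t$.

Set $Y=\sum_j\max(S_j,S_j')$, summed over the route. Then $EY\le2N$, and the customer leaves both networks within time $Y/a$. Thus Lemma 1 applies to the pair of networks.

The networks *agree* at time $t$ if they contain the same customers, each in the same class in both. For every customer and every class on its route, let $r,r'$ be the remaining requirements in the two networks, taken to be zero in a network that rejected the customer. Let $d(t)=\sum|r-r'|$.

### B. Embedded Epochs

Suppose that a potential customer arrives at time $0$ and finds both networks empty. Let $T\ge0$ be the first time at which both are empty again. Lemma 1 gives $ET\le C$.

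Set $t_0=0$. If $t_n<T$, let $t_{n+1}$ be the first completion time, in either network, of a service that was in progress at $t_n$. If $t_n=T$, set $t_{n+1}=T$. A period $[t_n,t_{n+1})$ may contain arbitrarily many short services. This allows the next estimate to be independent of the distributions.

*Lemma 2:* There is $\rho\in(0,1)$ such that $E(T-t_n)\le C\rho^n$ for all $n$.

*Proof:* Condition on $\mathcal F_{t_n}$, with $t_n<T$. Let $M(t)$ be the smallest remaining requirement at time $t$ among the services that were in progress at $t_n$. On $[t_n,t_{n+1}]$, this process is continuous and adapted, and it decreases to zero at a rate in $[a,1]$. Hence
$$M(t)\le t_{n+1}-t\le M(t)/a.\tag{2}$$

A customer arriving at $t\in(t_n,t_{n+1}]$ with $Y/a\le M(t)$ has left both networks by $t_{n+1}$. The other arrivals in this period form a counting process with a continuous compensator $\Gamma_t$, and
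$$\Gamma_t\le\frac{\Lambda}{a}\int_0^\infty P(Y/a>v)\,dv\le\frac{\sigma}{a}.$$
The product of $e^{\Gamma_t}$ and the indicator that no such arrival has yet occurred is a bounded martingale. Therefore, with conditional probability at least $p_0=e^{-\sigma/a}$, no customer who arrived after $t_n$ is present at $t_{n+1}$.

Counting both networks, the customers present at $t_n$ have at most $\ell=2KN$ services left. With conditional probability at least $p_0^\ell$, the preceding event occurs in each of the next $\ell$ periods, or until $T$ is reached. In that case $t_{n+\ell}=T$.

Let $V_n$ be the largest total remaining requirement of a customer in either network at $t_n$. We always have $T-t_n\ge V_n$, whereas Lemma 1 gives $E[T-t_n\mid\mathcal F_{t_n}]\le e^\sigma V_n/a$. It follows that
$$E(t_{n+\ell}-t_n)\ge p_0^\ell\,EV_n\ge ae^{-\sigma}p_0^\ell\,E(T-t_n).$$
Thus $E(T-t_{n+\ell})\le(1-ae^{-\sigma}p_0^\ell)E(T-t_n)$, and the lemma follows. □

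### C. A Uniform Perturbation Bound

*Proposition 1:* There is $\beta\in(0,1]$ such that
$$\|\pi(\mathcal L,F)-\pi(\mathcal L',F')\|\le C\varepsilon^\beta .$$

*Proof:* We use induction on the capacity. Fix $F,F'$ and $\varepsilon$, and start both networks empty. Let $\omega_k$ be the supremum of the expected fraction of $[0,t]$ spent in disagreement. The supremum is over all $t>0$ and all pairs of policies within distance $\varepsilon$ that have a common capacity at most $k$. Then $\omega_0=0$, and the norm in the proposition is at most $2\omega_K$.

Consider a pair with capacity at most $k\le K$, and a busy period $[0,T)$ as above. Put $d_n=d(t_n)$, and let $b_n$ be the time spent in disagreement during $[t_n,t_{n+1})$.

While the networks agree, service increases $d$ at rate at most $K\varepsilon$. A potential arrival then increases $d$ by at most $N\varepsilon+(\varepsilon/\lambda)EY\le3N\varepsilon$ on average. While they disagree, the corresponding bounds are $2K$ and $2N$. Compensating the arrivals and using $ET\le C$, we get
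$$Ed_0\le C\varepsilon,\qquad Ed_{n+1}\le Ed_n+C\,Eb_n+C\varepsilon .\tag{3}$$

Suppose that the networks disagree at $t_n$. Then some service in progress in one network has zero remaining requirement in the other. Hence $M(t_n)\le d_n$, and (2) gives $b_n\le d_n/a$.

Suppose instead that they agree at $t_n<T$, with population $y\ne0$. Until $t_{n+1}$, the customers present at $t_n$ remain in their classes. The later customers therefore form a coupled pair of networks, started empty, with policies $\mathcal L(\cdot+y)$ and $\mathcal L'(\cdot+y)$ and capacity at most $k-1$. By (2),
$$E[b_n\mid\mathcal F_{t_n}]\le\frac{\omega_{k-1}M(t_n)}{a}\le\frac{\omega_{k-1}}{a}E[t_{n+1}-t_n\mid\mathcal F_{t_n}].$$
The two cases together give
$$Eb_n\le C(Ed_n+\omega_{k-1}).\tag{4}$$

Let $\zeta=\varepsilon+\omega_{k-1}$. By (3) and (4), $\sum_{j<n}Eb_j\le C_1^n\zeta$ for a constant $C_1\ge2$. By Lemma 2, the expected disagreement time in the whole busy period is at most
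$$C_1^n\zeta+C\rho^n\qquad\text{for every }n\ge0.$$
If $\zeta\le1$, take $n=\lfloor\log(1/\zeta)/\log(C_1/\rho)\rfloor$. This gives the bound $C\zeta^\gamma$, where $\gamma=\log(1/\rho)/\log(C_1/\rho)$. If $\zeta>1$, the same bound follows from $ET\le C$.

Busy periods start at rate at most $\Lambda$. Consequently $\omega_k\le C(\varepsilon+\omega_{k-1})^\gamma$, and the proposition holds with $\beta=\gamma^K$. □

## IV. Realization Factors

### A. Potentials

In this section, each $F_i$ is a finite mixture of Erlang distributions. The *status* of a customer is a triple $u=(i,\theta,l)$. It means that the customer is in class $i$ and has $l$ exponential phases of work left, each of rate $\theta$. The *size* of $u$ is $s(u)=l/\theta$. We use any finite set of statuses that contains the initial statuses and is closed under decreasing $l$.

A *configuration* $z$ is a multiset of $|z|\le K$ statuses. Define
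$$h(z)=1+\max_{u\in z}s(u),\qquad h(\emptyset)=1 .$$
We identify a configuration with the unit mass on it. We write $\mu*\mu'$ for the law of the union of independent configurations, and extend this operation bilinearly to signed measures.

Let $\nu_i$ be the law of the initial status in class $i$; its mean size is $m_i\le1$. Let $\nu_0$ be the empty configuration, and set $\nu_i^+=\sum_{j=0}^Nq(i,j)\nu_j$.

The configuration process is a finite Markov chain with generator $A$. It has one recurrent class, because the empty configuration is always reachable. Its potential $g$ solves the Poisson equation $Ag=\eta\mathbf 1-f$, and the differences $g(z)-g(z')$ are the realization factors of [6], [7].

For a signed measure $\mu$ of total mass zero, define
$$R(\mu)=\int_0^\infty\|\mu e^{tA}\|\,dt .$$
Since $\mu g=\int_0^\infty\mu e^{tA}f\,dt$, we have
$$|\mu g|\le\|f\|_\infty R(\mu).\tag{5}$$

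### B. A Bound by First-Order Statistics

For $u=(i,\theta,l)$, let $\bar u$ be the uniform law on $(i,\theta,1),\dots,(i,\theta,l)$. For a configuration $w$, let $\bar w$ be the $*$-product of the laws $\bar u$ over $u\in w$. Let $A^w$ be the generator for the other customers when those of $w$ stay in their classes forever.

Under $\bar u$, service at speed $c$ moves mass down one phase at rate $c\theta/l=c/s(u)$. The flows cancel at every phase except the top one. Hence
$$(\bar w*z)A=\bar w*(zA^w)+\sum_{u\in w}\frac{c_u}{s(u)}\;\overline{w-u}*z*(\nu_u^+-u).\tag{6}$$
Here $c_u$ and $\nu_u^+$ refer to the class of $u$, and the speed is evaluated at the population of $w+z$.

*Lemma 3:* If $|w|+|z|\le K$ and $|w|+|z'|\le K$, then
$$R\big(\bar w*(z-z')\big)\le C\,[h(z)+h(z')].\tag{7}$$

The bound depends neither on the sizes in $w$ nor on the number of phases.

*Proof:* We prove (7) with a constant $B_k$ for $|w|=k$, by induction on $k$. Set $B_{-1}=0$ and $H=h(z)+h(z')$.

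Let $f_t$ be a function of the configuration that is continuous in $t$, vanishes for large $t$, and satisfies $|f_t|\le1$. Put $g_t=\int_0^\infty e^{vA}f_{t+v}\,dv$. Then $(\partial_t+A)g_t=-f_t$. Moreover, $|\mu g_t|\le R(\mu)$, and $R(\mu)$ is the supremum of $\mu g_0$ over these test functions. It therefore suffices to bound $G_0(z)-G_0(z')$, where $G_t(z)=(\bar w*z)g_t$.

Let $s_*$ be the smallest size in $w$, with $s_*=\infty$ if $w$ is empty. Suppose that a configuration $\tilde z$ satisfies $h(\tilde z)\le s_*$. For each $u\in w$, the induction hypothesis gives
$$\big|[\overline{w-u}*\tilde z*(\nu_u^+-u)]g_t\big|\le B_{k-1}[2h(\tilde z)+1+s(u)]\le4B_{k-1}s(u).$$
The factor $s(u)$ cancels in (6), so
$$|(\partial_t+A^w)G_t(\tilde z)|\le1+4KB_{k-1}\qquad\text{if }h(\tilde z)\le s_*.\tag{8}$$

As in [6], we run two processes until they meet in a state with an exponential sojourn time. Let $Z,Z'$ be independent chains with generator $A^w$, started from $z,z'$. Let $\tau$ be the first time at which both are empty or $\max(h(Z),h(Z'))>s_*$.

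The initial customers have total expected remaining work at most $KNH$. The two networks together are dominated by an M/G/$\infty$ queue of load at most $\sigma$. Lemma 1 thus gives
$$E\tau\le CH.\tag{9}$$

The expected number of services begun in $(0,\tau]$ is at most $N(2K+2\Lambda E\tau)$, and each has conditional mean size at most one. Only these services can increase $h$. Therefore
$$E[h(Z_\tau)+h(Z_\tau')]\le CH.\tag{10}$$

If both chains are empty at $\tau$, then $G_\tau(Z_\tau)=G_\tau(Z_\tau')$. Otherwise, take $u\in w$ of size $s_*$. Sample its status from $\bar u$ and add it to both $Z_\tau$ and $Z_\tau'$. The induction hypothesis for $w-u$ gives
$$\begin{aligned}
|G_\tau(Z_\tau)-G_\tau(Z_\tau')|&\le B_{k-1}[h(Z_\tau)+h(Z_\tau')+2s_*]\\
&\le3B_{k-1}[h(Z_\tau)+h(Z_\tau')].
\end{aligned}$$

Apply Dynkin's formula to both chains and use (8)–(10). We obtain $|G_0(z)-G_0(z')|\le C(1+B_{k-1})H$. We may thus take $B_k=C(1+B_{k-1})$. Since $k\le K$, the proof is complete. □

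*Lemma 4:* Suppose that all statuses satisfy $l\le n$ and $\theta\le n^2$. Let $|w|+|z|\le K$, and let $\nu$ be a probability law on configurations with at most $|w|$ customers. Then
$$R\big((zA^w)*\nu\big)\le Cn^{K+2}.$$
In particular, $R(zA)\le Cn^{K+2}$.

*Proof:* We have
$$(i,\theta,l)=l\,\overline{(i,\theta,l)}-(l-1)\,\overline{(i,\theta,l-1)},$$
where the last term is absent if $l=1$. Hence (7) remains true with any fixed configuration in place of $\bar w$, at the cost of a factor $(2n)^K$.

The measure $zA^w$ is a sum of at most $N$ arrival terms $\lambda_i\,z*(\nu_i-\nu_0)$ and at most $K$ service terms $c_u\theta\,(z-u)*(u^--u)$. Here $u^-=(i,\theta,l-1)$ if $l>1$, and $u^-=\nu_i^+$ if $l=1$.

Apply the preceding bound to each term. The fixed configuration consists of the unchanged customers and a sample from $\nu$. An arrival term contributes at most $Cn^K$. A service term contributes at most
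$$Cn^K\theta\,(3+2l/\theta)\le Cn^{K+2}.$$
Summing proves the lemma. □

## V. Sensitivity and Decision Problems

We now return to general service distributions.

### A. Performance Sensitivity

*Theorem 1:* For the networks of Section II, there are $C<\infty$ and $\alpha\in(0,1]$, depending only on $N,K,\lambda,a$, such that
$$\|\pi(\mathcal L,F)-\pi(\mathcal L',F')\|\le C\big[\,|\mathcal L-\mathcal L'|+\delta(F,F')\,\big]^\alpha$$
for all policies and all service distributions with means in $(0,1]$.

*Proof:* By Proposition 1, we may assume that $\mathcal L=\mathcal L'$. By the same proposition and $\delta\le W$, we may also assume that $F$ and $F'$ have finite support. Write $\delta=\delta(F,F')\le1$. If $\delta=0$, then $F=F'$, so assume $\delta>0$.

*Smoothing.* Fix $n\ge2$. Replace each requirement $S$ by
$$\hat S=\big[(1-1/n)S+1/n\big]\xi,$$
where $\xi$ is an independent Erlang variable with $n$ phases and mean one. The resulting $\hat F,\hat F'$ are finite Erlang mixtures with means at most one, $l\le n$, and $\theta\le n^2$. They satisfy
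$$W(F,\hat F)\le3n^{-1/2},\qquad W(F',\hat F')\le3n^{-1/2},\qquad\delta(\hat F,\hat F')\le\delta.\tag{11}$$
The first two bounds follow from $E|\xi-1|\le n^{-1/2}$. For the last, condition on $\xi$. Then $\min(\hat S,t)$ is a constant plus $(1-1/n)\xi\min(S,t')$ for some $t'\ge0$.

*The performance difference.* Let $A,A'$ be the generators for $\hat F,\hat F'$ on a common set of configurations. Fix a cost function with $\|f\|_\infty\le1$. Let $\eta,\eta'$ be the two performances, $g$ the potential of $A$, and $\Pi'$ the stationary law of $A'$. The generators differ only in the laws of the initial statuses. Hence
$$\eta'-\eta=\Pi'(A'-A)g=\sum_{z,i}\kappa(z,i)\,[z*(\nu_i'-\nu_i)]g.\tag{12}$$
Here $\kappa(z,i)$ is the stationary rate, under $A'$, at which a class $i$ service begins while the other customers form $z$. In particular, $\sum\kappa(z,i)\le N\Lambda$.

*Dependence on one requirement.* Fix $i$. Let $A^i$ be the generator for the other customers when one class $i$ customer stays forever. Let $x(z)$ be the population of $z$, and let $c(z)=c_i(x(z)+e_i)$ be the speed of the permanent customer. Measure time by the service that this customer receives, and define
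$$\tilde A=\operatorname{diag}(c)^{-1}A^i,\qquad \tilde f(z)=\frac{f(x(z)+e_i)-\eta}{c(z)}.$$
Let $G_v$ solve
$$\dot G_v=\tilde AG_v+\tilde f,\qquad G_0(z)=(z*\nu_i^+)g .$$

If $S$ is Erlang with $l$ phases of rate $\theta$, then
$$g\big(z+(i,\theta,l)\big)=EG_S(z).\tag{13}$$
Indeed, as vectors indexed by $z$, both sides satisfy
$$(\theta I-\tilde A)g_l=\theta g_{l-1}+\tilde f,\qquad g_0=G_0 .$$
For the left side this is the Poisson equation. For the right side it follows by integration by parts. The matrix $\theta I-\tilde A$ is invertible, which proves (13).

We have $\dot G_v=e^{v\tilde A}\varphi$, where $\varphi=\tilde AG_0+\tilde f$. By (5) and Lemma 4,
$$|\varphi(z)|\le a^{-1}\big[R\big((zA^i)*\nu_i^+\big)+2\big]\le Cn^{K+2}.$$

Next, $a\tilde A$ is itself the generator of a network of the kind considered here. Its capacity is $K-1$, its arrival rates are at most $\lambda$, and its speeds lie in $[a^2,1]$. (If $K=1$, then $\tilde A=0$.) Applying Lemma 4 to this network and rescaling time gives
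$$\int_0^\infty|\ddot G_v(z)|\,dv\le\|\varphi\|_\infty\int_0^\infty\|z\tilde Ae^{v\tilde A}\|\,dv\le Cn^{2K+4}.$$

Set $J(v)=E\min(\hat S_i',v)-E\min(\hat S_i,v)$. Then $J(0)=0$ and $|J|\le\delta$. By (13) and integration by parts,
$$\big|[z*(\nu_i'-\nu_i)]g\big|=\left|\int_0^\infty\dot G_v(z)\,dJ(v)\right|
\le\delta\left(\|\varphi\|_\infty+\int_0^\infty|\ddot G_v(z)|\,dv\right)\le C\delta n^{2K+4}.$$

*Choice of $n$.* Substitute this bound in (12) and take the supremum over $f$. Together with (11) and Proposition 1, this yields
$$\|\pi(\mathcal L,F)-\pi(\mathcal L,F')\|\le C\big(n^{-\beta/2}+\delta n^{2K+4}\big).$$
Taking $n=1+\lceil\delta^{-1/(2K+5)}\rceil$ proves the theorem with $\alpha=\beta/(4K+10)$. □

### B. Equivalent Markov Processes

The advantage of $\delta$ over $W$ is that it allows many time scales to be merged into one, provided that together they carry a small part of the mean.

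*Theorem 2:* For every $F$ as in Section II and every $n\ge1$, there is $F^{(n)}$ with the same means such that each $F_i^{(n)}$ is a mixture of $n$ Erlang distributions with $n$ phases each, and
$$\sup_{\mathcal L}\|\pi(\mathcal L,F)-\pi(\mathcal L,F^{(n)})\|\le Cn^{-\alpha/2}.$$
The Markov model for $F^{(n)}$ has at most $(Nn^2+1)^K$ states.

*Proof:* Write $S=F_i^{-1}(U)$, with $U$ uniform on $(0,1)$. Divide $(0,1)$ into $n$ intervals, on each of which $F_i^{-1}$ has integral $m_i/n$. Let $V$ be the conditional mean of $S$ given the interval containing $U$. Then $V$ takes at most $n$ values, all positive, and $EV=m_i$.

Fix $t$. On every interval except possibly one, $F_i^{-1}$ stays on one side of $t$. Such an interval contributes equally to $E\min(S,t)$ and $E\min(V,t)$. On the exceptional interval, both contributions lie in $[0,m_i/n]$. Thus the truncated means differ by at most $1/n$.

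Let $F_i^{(n)}$ be the law of $V\xi$, where $\xi$ is an independent Erlang variable with $n$ phases and mean one. Then $\delta(F,F^{(n)})\le n^{-1}+n^{-1/2}$, and Theorem 1 applies. □

In particular, a policy that is optimal for $F^{(n)}$ within any set of policies is within $C\|f\|_\infty n^{-\alpha/2}$ of the optimum for $F$ over that set.

Now suppose that only the mean vector $m$ is known. Let $\mathcal D(m)$ be the set of all $F$ with these means.

*Corollary 1:* Let $\lambda,a,q,m,f$ be rational. Let $\mathcal C$ be a nonempty set of policies, as in Section II, described by finitely many polynomial equations and inequalities with rational coefficients. There is an algorithm that, given a rational $\varepsilon>0$, computes
$$\inf_{\mathcal L\in\mathcal C}\ \sup_{F\in\mathcal D(m)}\eta(\mathcal L,F)$$
to within $\varepsilon$ and returns a policy that is $\varepsilon$-optimal for this criterion. For a fixed rational policy, the supremum and infimum of the performance over $\mathcal D(m)$ are likewise computable.

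*Proof:* Choose $n$ so that the performance error in Theorem 2 is at most $\varepsilon/3$. Restrict $F$ to the members of $\mathcal D(m)$ that have the form given in that theorem. For every policy, this lowers the supremum by at most $\varepsilon/3$.

These distributions are described by finitely many weights and positive rates, subject to algebraic constraints. The stationary law is the unique solution of $\Pi A=0$, $\Pi\mathbf 1=1$. The entries of $A$ are polynomials in the weights, the rates, and the policy.

For rational $t$, consider the assertion that some $\mathcal L\in\mathcal C$ has cost at most $t$ for all these distributions. It is a first-order sentence over the real field. Real quantifier elimination decides it and, when it is true, supplies such a policy with algebraic coordinates [2]. Bisection on $t$ proves the first claim. For the second, let $\mathcal C$ be a single policy and use $f$ and $-f$. □

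### C. Partial Balance and the Exponential Model

Fix a policy $\mathcal L$ and means $m$. Let $p$ be any probability vector on $\mathcal E$. For $|y|<K$ and $1\le i\le N$, define
$$\begin{aligned}
\phi_i(y)&=p(y+e_i)\,\frac{(y_i+1)\,c_i(y+e_i)}{m_i},\\
\Delta_i(y)&=p(y)\lambda_i(y)+\sum_{j=1}^N\phi_j(y)q(j,i)-\phi_i(y).
\end{aligned}\tag{14}$$
Thus $\Delta_i(y)$ is the flow into class $i$ minus the flow out of it, when the other customers have population $y$. Set
$$\Delta=\sum_{i,y}|\Delta_i(y)| .$$
Partial balance is the condition $\Delta=0$. The main case of interest is that in which $p$ is the stationary law of the exponential model with means $m$.

*Theorem 3:* For the networks of Section II and every probability vector $p$ on $\mathcal E$,
$$\frac{\Delta}{8NK\,(\Lambda+K/\min_i m_i)}\ \le\ \sup_{F\in\mathcal D(m)}\|\pi(\mathcal L,F)-p\|\ \le\ C\Delta .$$

*Proof:* For the upper bound, Theorem 2 allows us to assume that $F$ consists of finite Erlang mixtures. The stationary status of a renewal process with distribution $F_i$ has law
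$$Q_i=m_i^{-1}\sum_u\nu_i(u)s(u)\,\bar u .$$
Let $Q_x$ be the $*$-product of $x_i$ copies of $Q_i$ for each $i$. Averaging (6), with $z$ empty, gives
$$Q_xA=\sum_i\lambda_i(x)\,Q_x*(\nu_i-\nu_0)+\sum_{i:x_i>0}\frac{x_ic_i(x)}{m_i}\,Q_{x-e_i}*(\nu_i^+-\nu_i).$$
For $Q=\sum_xp(x)Q_x$, collecting terms yields
$$QA=\sum_{i,y}\Delta_i(y)\,Q_y*(\nu_i-\nu_0).$$
This is the calculation used in [18] for the case $\Delta=0$. Multiplying by the potential $g$, we obtain
$$\eta(\mathcal L,F)-pf=\sum_{i,y}\Delta_i(y)D_i(y),\qquad D_i(y)=[Q_y*(\nu_i-\nu_0)]g.\tag{15}$$
The law $Q_y$ is a mixture of laws $\bar w$. By (5) and Lemma 3, $|D_i(y)|\le C(2+m_i)\|f\|_\infty$. This proves the upper bound.

For the lower bound, we use the test distributions of Bonald and Proutière [3], as described in [18]. Let $\Sigma$ be the supremum in the theorem, and put $r=\Lambda+K/\min_im_i$. Let $A_0$ be the generator on $\mathcal E$ of the exponential model. Let $A_i$ be the generator obtained when the class $i$ requirement is instead zero with probability $1/2$, and exponential with mean $2m_i$ otherwise.

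Each of these chains has total jump rates at most $r$ and a stationary law within $\Sigma$ of $p$. Hence $\|pA_0\|\le2r\Sigma$ and $\|pA_i\|\le2r\Sigma$.

In $A_i$, half of the flow into class $i$ passes straight through it, and the completion rate of that class is halved. Writing $[x]$ for the unit mass at $x$, we therefore have
$$2(pA_0-pA_i)=\sum_y\Delta_i(y)\Big([y+e_i]-\sum_{j=0}^Nq(i,j)[y+e_j]\Big).\tag{16}$$
This measure has norm at most $8r\Sigma$.

Let $v_k=\sum_{y:y_i=k}|\Delta_i(y)|$, so that $v_K=0$. Since $q(i,i)=0$, the restriction of (16) to $\{x_i=k+1\}$ has norm at least $v_k-v_{k+1}$. Summing over these disjoint sets from level $k+1$ upward gives $v_k\le8r\Sigma$. Summing over $k<K$ and over $i$ gives $\Delta\le8NKr\Sigma$. □

Formula (15) shows what changes beyond semi-Markov processes. The realization factors in [6] sum to zero around every cycle. Suppose that the averaged factors $D_i(y)$ also did so. They would then be differences of a function $\hat g$ on $\mathcal E$, and the sum in (15) would equal $pA_0\hat g$, which vanishes for the exponential model. The error of that model thus comes entirely from the circulation of $D$, and Lemma 3 bounds this circulation uniformly.

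Theorem 3 also gives a guarantee for ordinary Markov optimization. Suppose that a policy is optimal in $\mathcal C$ for the exponential model, and that its stationary law has defect $\Delta$. Its worst-case cost then exceeds the minimax cost by at most $C\|f\|_\infty\Delta$, because the exponential distributions belong to $\mathcal D(m)$.

### D. Examples

The following examples show that positive speeds and openness cannot simply be omitted.

*Example 1 (a zero speed):* Let $N=K=2$, with each customer leaving after one service. Class 1 arrives at rate one when the network is empty. Class 2 arrives at rate $\varepsilon$ when the population is $e_1$. There are no other arrivals. All speeds are one, except that class 2 waits while class 1 is present.

Let the class 1 requirement equal $M$ with probability $1/M$ and zero otherwise. Let the class 2 requirement have mean one. A regeneration cycle has mean length $2M+O(1)$. For $\varepsilon>0$, its mean time in state $(1,1)$ lies between $M-1/\varepsilon$ and $M$.

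Thus $\pi(1,1)\to1/2$ as $M\to\infty$ for every $\varepsilon>0$, whereas $\pi(1,1)=0$ for $\varepsilon=0$. There is no modulus of continuity in the policy that is uniform in $F$.

*Example 2 (a closed network):* Two customers each alternate forever between two classes of their own, labeled 0 and 1. Both start in label 0. Customer 2 has speed one. Customer 1 has speed one when the labels agree and speed $1-\varepsilon$ otherwise, where $0\le\varepsilon\le1/30$. All means are one.

For the uniform law on the four states, (14) gives $\Delta=\varepsilon$. With exponential requirements, the labels differ with probability $2/(4-\varepsilon)$.

Now let the requirements be uniform on $[1-b,1+b]$, with $0<b\le1/2$. If $\varepsilon=0$, the customers are independent, and their labels differ half of the time. We show that for each $\varepsilon>0$ this fraction tends to zero as $b\to0$.

Let $\Phi_k(t)$ be the number of services completed by customer $k$, plus the completed fraction of its current service. Put $\Psi=\Phi_2-\Phi_1$, and let $I(t)$ indicate that the labels differ. Almost everywhere,
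$$|\dot\Psi-\varepsilon I|\le4b.\tag{17}$$

Suppose that $\Psi$ stays within $r$ of a fixed even integer during a unit time interval. The labels can then differ only when $\Phi_2$ is within $r$ of an integer. Since $2/3\le\dot\Phi_2\le2$, this occupies time at most $15r$.

Start at an instant when $\Psi$ is an even integer, and let $r_k$ be its largest displacement during the next $k$ time units. By (17),
$$r_{k+1}\le r_k+15\varepsilon r_{k+1}+4b,$$
so $r_k\le8b\,2^k$. Passing from one even integer to another therefore takes time at least $\log_2(1/b)-3$. For small $b$, (17) now gives
$$\varepsilon\limsup_{t\to\infty}\frac1t\int_0^tI(v)\,dv\le\frac{2}{\log_2(1/b)-3}+4b ,$$
and the right side tends to zero with $b$.

An arbitrarily weak interaction thus synchronizes the two customers. Both Theorem 1 and the upper bound of Theorem 3 fail for closed networks.

## VI. Conclusion

For finite open processor-sharing networks with positive speeds and bounded routes, first-order statistics do not determine the performance, but they do control its sensitivity. They also bound the size of a Markov model that is accurate for all population-based policies, and they determine the worst-case error of the exponential model up to constant factors.

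Several questions remain. We do not know the best exponent in Theorem 1, and the algorithm of Corollary 1 is not efficient. Useful constants for large networks will probably require more structure. The results also leave open unbounded populations, unbounded routes, and policies that observe attained service.

## Appendix

*Proof of Lemma 1:* Let $\kappa$ be the arrival rate and $D$ a service time. The largest remaining service time $V_t$ decreases at unit rate, and it jumps to $\max(V_t,D)$ at an arrival. Define
$$H(v)=\kappa\int_v^\infty P(D>s)\,ds\le\sigma,\qquad\psi(v)=\int_0^ve^{H(s)}\,ds .$$
For $v>0$, the generator of $V$ applied to $\psi$ equals
$$-e^{H(v)}+\int_v^\infty\kappa P(D>s)\,e^{H(s)}\,ds=-1 .$$
Hence $\psi(V_t)+t$, stopped when the queue empties, is a nonnegative local martingale. By Fatou's lemma, the expected emptying time is at most $\psi(v)\le e^\sigma v$. □
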